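# Rigidity Determines What Secret Penalties Hide in ADMM Based Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized ADMM can be run so that an agent sees its neighbors only through state differences multiplied by secret, time-varying penalties. We ask on which networks such penalties hide the local objective functions. For states in $\mathbb R^D$ with $D\ge2$, the answer is given by rigidity theory. We associate a bar-and-joint framework with the honest agents and prove that the penalties can absorb every small change of the objectives if and only if this framework is rigid. If instead every joint can move, generic quadratic objectives have their Hessians determined by finitely many messages, although the honest agents' penalties, initial states and proximal coefficients are all unknown. On a complete network of $N$ agents the transition is sharp. One curious agent determines all quadratic objectives when $N\le D(D+1)/2$, and can exclude no nearby alternative when $N>D(D+1)/2$. Two colluding agents succeed for every $N$ by solving a linear system. For $D=2$ and one curious agent we classify all networks.

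## I. Introduction

Cooperative regression, localization and rendezvous all lead to the problem

$$\min_{x\in\mathbb R^D}\ \sum_{i=1}^N f_i(x),\tag{1}$$

in which the convex function $f_i$ belongs to agent $i$. Decentralized solvers exchange iterates between neighbors, and these iterates carry information about the $f_i$. Differential privacy limits this leakage by adding noise, at a cost in accuracy [14].

Secret coupling weights offer an alternative that keeps the exact solution. Ruan, Gao and Wang [2] introduced them for scalar consensus, where one honest neighbor suffices to protect an initial value. Zhang, Ahmad and Wang [1] applied them to (1). In their ADMM, the penalty on an edge is the product of two random factors, one held by each endpoint, and Paillier encryption reveals only the weighted state difference. Their privacy analysis compares the numbers of equations and unknowns. It concludes that a curious agent can infer neither the states nor the objective of a neighbor.

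Guarantees for related methods are stated in terms of connectivity. They require an honest neighbor [3], or an honest subnetwork that remains connected [5], [6]. Vector-valued consensus has been protected by matrix-valued weights [4]. On the attack side, Farokhi et al. [7] study the reconstruction of a quadratic function from gradient iterates that are read in the clear. El Mrini, Cyffers and Bellet [8] reconstruct private data in decentralized learning when the gossip matrix is known. These results do not tell us what unknown, time-varying scalar weights hide when the states are vectors.

Our starting point is a mechanical observation. The term $\rho_{jk}(x_j-x_k)$ is a force along the segment joining two agents. Whatever the secret penalties are, the forces among honest agents have zero sum and zero total torque. More precisely, they form a load that the honest subnetwork can carry as a framework of bars. Adding unknown penalties therefore need not add any privacy.

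*Contributions:* We prove that the penalties conceal the objectives exactly when an explicit framework is rigid (Theorem 1). We then show that quadratic objectives, such as the regression losses that motivate [1], can be reconstructed despite the secret penalties (Theorems 2 and 3). On every network, a single agent eventually determines the exact states of its neighbors if $D$ is large enough (Theorem 4). Thus Theorem 4 and Corollary 2 of [1] fail against an adversary who knows that the objectives are quadratic.

On complete networks, a count of unknown penalties suggests that $N\ge 2D$ agents are enough for concealment. The true condition is $N>D(D+1)/2$, which for $D=100$ means 5051 agents rather than 200. To our knowledge, neither the rigidity criterion nor this threshold has appeared before.

We use the theory of linearly constrained frameworks [9]–[11]. We also borrow two ideas: a moving observer can recover range from bearings [12], and a set of indistinguishable parameters can lose dimension only finitely often [13].

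## II. The Algorithm and Its Framework

### A. Problem Formulation

Let $G$ be a connected graph on the $N$ agents, and let $D\ge2$. At iteration $t$, edge $ik$ has penalty $\rho_{ik}^t=b_{i\to k}^tb_{k\to i}^t$, where the factor $b_{i\to k}^t>0$ is known only to agent $i$. Put $q_i=1+\gamma_i$, where $\gamma_i>0$ is the proximal coefficient. Algorithm II of [1] is

$$\lambda_i^t=\lambda_i^{t-1}+\sum_{k\sim i}\rho_{ik}^t(x_i^t-x_k^t),\qquad \lambda_i^{-1}=0,\tag{2}$$

$$\nabla f_i(x_i^{t+1})+q_i(x_i^{t+1}-x_i^t)+\lambda_i^t+\sum_{k\sim i}\rho_{ik}^t(x_i^t-x_k^t)=0.\tag{3}$$

Condition B of [1] implies that $\operatorname{diag}(q_i)-\mathcal L_t\succ0$, where $\mathcal L_t$ is the Laplacian of $G$ with weights $\rho^t$. Matrices indexed by agents act blockwise on stacked vectors.

A nonempty coalition $C$ follows the protocol and pools what it sees. We take encryption to be ideal and arithmetic to be exact. The components of $G-C$ interact only through $C$, so we fix one component $G_H=(\mathcal H,E_H)$, with $n=|\mathcal H|$ agents. We write $x^t$ for its stacked states, and $z_a^t$ for the state of $a\in C$.

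An agent $a\in C$ *watches* its neighbors $j\in\mathcal H$. The coalition's *view* consists of its own states $z_a^t$ and the vectors

$$u_{aj}^t=\rho_{aj}^t(x_j^t-z_a^t).$$

Each $u_{aj}^t$ places $x_j^t$ on a known *sight line* through $z_a^t$. Let $S$ be the set of agents watched exactly once, and let $a(j)$ be the watcher of $j\in S$. Finally, put

$$u_j^t=\sum_a u_{aj}^t,\qquad U^t=L_tx^t,$$

where $L_t$ is the weighted Laplacian of $G_H$. The sum in (2) and (3) is $u_j^t+U_j^t$, and only its first part is observed.

### B. The Honest Framework

A *load* is a vector $w=(w_j)_{j\in\mathcal H}\in\mathbb R^{nD}$. We write $e_j\otimes v$ for the load equal to $v$ at $j$ and zero elsewhere. For positions $y\in\mathbb R^{nD}$, define

$$W(y)=\operatorname{span}\{(e_j-e_k)\otimes(y_j-y_k):jk\in E_H\}.$$

Then $U^t\in W(x^t)$. Every $w\in W(y)$ is *balanced at $y$*, meaning

$$\sum_jw_j=0,\qquad \sum_jy_j\wedge w_j=0.\tag{4}$$

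Equivalently, its *wrench* $\sum_j(1,y_j)\wedge(0,w_j)\in\Lambda^2\mathbb R^{D+1}$ vanishes.

**Definition 1.** The looped graph $\Gamma$ is obtained from $G_H$ by adding $D$ loops at each unwatched agent and one loop at each agent of $S$. Give the vertices (joints) generic positions $y_j$ and the loops generic vectors $v_\ell$, and set

$$\mathcal R=W(y)+\operatorname{span}\{e_j\otimes v_\ell:\ell\text{ is a loop at }j\}.$$

Joint $j$ is *fixed* if $e_j\otimes\mathbb R^D\subseteq\mathcal R$. The framework $\Gamma$ is *rigid* if every joint is fixed.

The space $\mathcal R^\perp$ consists of the infinitesimal motions of a linearly constrained framework [10], [11]. Edges are bars, unwatched agents are pinned, agents of $S$ slide in hyperplanes, and the remaining agents are free joints. A joint is fixed exactly when its velocity vanishes in every motion.

**Lemma 1.**

(a) If every agent is watched and $|S|<\binom{D+1}2$, then no joint is fixed.

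(b) If $G_H$ is complete, $S=\mathcal H$ and $n\ge\binom{D+1}2$, then $\Gamma$ is rigid.

(c) Let $D=2$ and $|C|=1$. If $G_H$ is a tree and $S=\mathcal H$, then no joint is fixed. Otherwise $\Gamma$ is rigid.

*Proof:* Forces along the $\binom{D+1}2$ edges of a simplex have linearly independent wrenches.

(a) Fix $i\in\mathcal H$. Place the joints at vertices of a simplex, allowing repetitions, so that the loop loads and one additional load at $i$ lie along distinct edges. Their wrenches are independent, and this persists for generic choices. Since $W(y)$ has zero wrench, the additional load is outside $\mathcal R$.

(b) By the same placement, the wrenches of generic loop loads span $\Lambda^2\mathbb R^{D+1}$. A complete framework on affinely spanning points has only trivial infinitesimal motions, so $W(y)$ contains every balanced load. Hence $\mathcal R=\mathbb R^{nD}$.

(c) Every joint has a loop. A neighbor of a fixed joint is therefore fixed, by its loop and the connecting bar. So either all joints are fixed or none is. A tree with one loop per joint has only $2n-1$ constraints and is not rigid. An unwatched joint is fixed.

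It remains to show that a cycle $1,\dots,k$ with one loop per joint is rigid. Its velocities are $\sigma_jv_j^\perp$, where $v_j^\perp$ is $v_j$ rotated by a right angle. Take $v_1=y_1-y_2$ and everything else generic. The bar $12$ forces $\sigma_2=0$, and the remaining bars force $\sigma_3=\dots=\sigma_k=\sigma_1=0$ in turn. Full rank persists generically. ∎

## III. Privacy Analysis

The next definition isolates the protection supplied by the secret factors. Initial states and proximal coefficients are held fixed.

**Definition 2.** A run is *concealing up to time $T$* if the following holds. Let $f_j^\varepsilon$ ($j\in\mathcal H$, $\varepsilon\in\mathbb R^k$) be any convex functions with $f_j^0=f_j$ and with $\nabla f_j^\varepsilon(x)$ continuously differentiable in $(\varepsilon,x)$. Then for all small $\varepsilon$ there are honest factors $b(\varepsilon)$, tending to the true factors as $\varepsilon\to0$, with which the objectives $f^\varepsilon$ produce the same view up to time $T$.

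If the true factors satisfy the monotonicity and range restrictions of [1] strictly, so do the factors $b(\varepsilon)$ for small $\varepsilon$.

**Theorem 1.** Let $f_i(x)=\phi_i(x)-c_i^Tx$ for $i=1,\dots,N$, with $\phi_i$ convex and real analytic. Fix factors satisfying Condition B. For almost every choice of the vectors $c_i$ and the initial states:

1. if $\Gamma$ is rigid, the run is concealing up to every finite time;
2. if $\Gamma$ is not rigid, the run is not concealing up to time $1$.

*Proof:* Let $X^t$ stack all $N$ states, and let $M^t$ stack the vectors $\lambda_i^t-c_i$. Each $\nabla\phi_i+q_iI$ is a diffeomorphism of $\mathbb R^D$, and (3) reads

$$(\operatorname{diag}(q_i)-\mathcal L_t)X^t=\nabla\phi(X^{t+1})+\operatorname{diag}(q_i)X^{t+1}+M^t.$$

By Condition B, the step $(X^t,M^{t-1})\mapsto(X^{t+1},M^t)$ is a diffeomorphism. So is $(X^t,M^{t-1})\mapsto(X^t,X^{t+1})$. Hence $(X^0,c)\mapsto(X^t,X^{t+1})$ is a diffeomorphism, and for each $t$ we may discard any null set of pairs $(X^t,X^{t+1})$. In particular, we may assume that all sight lines are well defined and that those through one agent are distinct.

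Let $V_j^t$ be $\mathbb R^D$ if $j$ is unwatched, the span of $x_j^t-z_{a(j)}^t$ if $j\in S$, and $\{0\}$ otherwise. In any run with the same view, the state of $j$ at time $t$ lies in $x_j^t+V_j^t$.

*Rigid case.* We first show that almost everywhere

$$W(x^t)+\sum_je_j\otimes\big(\nabla^2\phi_j(x_j^{t+1})+q_jI\big)V_j^{t+1}=\mathbb R^{nD}.\tag{5}$$

Failure of (5) is the vanishing of certain minors, which are analytic in $(X^t,X^{t+1})$. It therefore suffices to find one point where (5) holds. Take $x^t=y$ and $z^{t+1}=0$. For $j\in S$ take $x_j^{t+1}=\delta(\nabla^2\phi_j(0)+q_jI)^{-1}v_j$, where $v_j$ is its loop vector. As $\delta\to0$, suitably rescaled generators of (5) tend to generators of $\mathcal R=\mathbb R^{nD}$. So (5) holds for small $\delta$.

Suppose the view has been matched up to time $t$, with states and multipliers that are $C^1$ in $\varepsilon$. The coalition's next states are then unchanged. We seek penalties $\rho'$ on $E_H$ at time $t$, and points $x_j'\in x_j^{t+1}+V_j^{t+1}$, such that

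$$\nabla f_j^\varepsilon(x_j')+q_j\big(x_j'-x_j^t(\varepsilon)\big)+\lambda_j^{t-1}(\varepsilon)+2u_j^t+2\big(L_{\rho'}x^t(\varepsilon)\big)_j=0.\tag{6}$$

At the true run, the derivative of (6) in $(x',\rho')$ has range (5). The implicit function theorem gives a $C^1$ solution.

We realize $\rho'$ by rescaling one factor on each honest edge. For $j\in S$ we have $x_j'-z_{a(j)}^{t+1}=\sigma_j(x_j^{t+1}-z_{a(j)}^{t+1})$ with $\sigma_j$ near $1$. Dividing $b_{j\to a(j)}^{t+1}$ by $\sigma_j$ matches the view at time $t+1$. Induction proves the first claim.

*Nonrigid case.* Take $f_j^\varepsilon(x)=f_j(x)-\varepsilon_j^Tx$ with $\varepsilon\in\mathbb R^{nD}$. If the view is unchanged up to time $1$, then (6) with $t=0$ expresses $\varepsilon$ as a smooth function of $(x',\rho')$. At every point, the range of its derivative is a space $\mathcal R$ for some positions and loop vectors, and so has dimension less than $nD$. By Sard's theorem, the admissible $\varepsilon$ form a null set. ∎

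**Remark 1.** Concealment is a local, finite-horizon guarantee of the kind sought in [1]. It does not imply differential privacy.

**Remark 2.** The obstruction comes from using the same factor for all coordinates. With a separate pair of factors for each coordinate, any small change of $x_j^t$ can be absorbed on every watched edge, provided no coordinate of $x_j^t-z_a^t$ vanishes. Almost every run is then concealing on every network. This needs no extra ciphertexts, and the convergence proof in [1] applies to such diagonal penalties. Compare the matrix-valued weights of [4].

## IV. Reconstruction of Quadratic Objectives

We now let the initial states and proximal coefficients be secret as well. The coalition knows the graph, and knows that the honest objectives are convex quadratics

$$f_j(x)=\tfrac12x^TH_jx-c_j^Tx.$$

### A. Generic Runs

Put $P_j=H_j+q_jI$, $P=\operatorname{diag}(P_j)$, $Q=\operatorname{diag}(q_jI)$ and $m_j^t=\lambda_j^t-c_j$. On $\mathcal H$, the algorithm becomes

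$$Px^{t+1}=Qx^t-m^{t-1}-2u^t-2U^t,\qquad m^t=m^{t-1}+u^t+U^t,\tag{7}$$

with $m^{-1}=-c$. The *data* $\theta=(P,Q,c,x^0)$ consist of

$$p=n\left(\tbinom{D+1}2+2D+1\right)$$

numbers. The *inputs* at time $t$ are the states $z_a^t$ and the penalties on edges meeting $\mathcal H$. Everything in (7) is a rational function of the data and the inputs. The state $x^t$ depends only on inputs before time $t$.

Fix a horizon $T$. We call the data *generic* if they are algebraically independent over $\mathbb Q$, which holds for almost all data. We call the inputs *generic* if those up to time $T$ are algebraically independent over $\mathbb Q(\theta)$. The coalition can arrange this without departing from the protocol.

**Lemma 2.** Fix the data of all honest agents. Let $\psi_1,\dots,\psi_M$ be strongly convex polynomials spanning the polynomials of degree at most $2T$. Let each $a\in C$ have objective $f_a=\sum_l\beta_{al}\psi_l$ with $\beta_{al}>0$. If $\beta$, $z^0$ and the penalties have a joint density, then the inputs are generic with probability one.

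*Proof:* Such $\psi_l$ exist among the small perturbations of $\|x\|^2+\|x\|^{2T}$. The map $(\beta,z^0,\rho)\mapsto(z^0,\dots,z^T,\rho)$ is analytic on the connected domain where $\beta>0$ and the penalties are arbitrary real numbers.

The map is a submersion wherever $z_a^1,\dots,z_a^T$ are distinct for each $a$. To see this, perturb $f_a$ in the direction

$$v^T(x-z_a^t)\prod_{1\le s\le T,\ s\ne t}\|x-z_a^s\|^2.$$

To first order, no state before time $t$ changes. At time $t$ only $z_a^t$ changes, by an invertible linear function of $v$.

When $\rho=0$, the $z_a^t$ are proximal point iterates of $f_a$, and they are distinct unless $z_a^0$ is its minimizer. By analyticity the map is a submersion almost everywhere, so the inputs have a density. They then almost surely avoid the zero sets of the countably many nonzero polynomials over $\mathbb Q(\theta)$. ∎

The lemma covers the rule of [1] in which $b^t$ is drawn from $[b^{t-1},\bar b]$, whenever each draw has a density.

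### B. Agents with Two Curious Neighbors

The following lemma shows that the balance laws (4) separate the individual agents.

**Lemma 3.** Suppose every agent is watched. Let $K\subset\mathbb C$ be a field containing $\theta$ and the inputs up to time $\tau$, over which the inputs at time $\tau+1$ are algebraically independent. Let $\tilde P=\operatorname{diag}(\tilde P_j)$, $\tilde Q=\operatorname{diag}(\tilde q_jI)$ and $\tilde m^\tau$ have entries in $K$. Suppose that for $s=\tau+1,\tau+2$,

$$\tilde Px^{s+1}=\tilde Qx^s-\tilde m^{s-1}-2\tilde U^s,\qquad \tilde m^s=\tilde m^{s-1}+\tilde U^s,\tag{8}$$

with $\tilde U^s$ balanced at $x^s$. Then $\tilde P$, $\tilde Q$ and $\tilde m^\tau$ vanish.

*Proof:* The vector $x^{\tau+1}$ has entries in $K$, and $x^{\tau+2}$ is a polynomial over $K$ in the inputs at time $\tau+1$. The products $\rho_{aj}^{\tau+1}z_a^{\tau+1}$ occur only in $x_j^{\tau+2}$, with coefficient $2P_j^{-1}$. Hence:

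$(*)$ If the $A_j$ are linear maps over $K$ and $\sum_jA_jx_j^{\tau+2}$ has entries in $K$, then every $A_j$ is zero.

Summing the first equation of (8) over the agents at $s=\tau+1$ and applying $(*)$ gives $\tilde P=0$. Summing it at $s=\tau+2$ then gives $\sum_j\tilde q_jx_j^{\tau+2}=\sum_j\tilde m_j^\tau$, so $\tilde Q=0$.

Now (8) yields $\tilde U^{\tau+2}=-\tilde m^\tau/4$. Torque balance gives $\sum_jx_j^{\tau+2}\wedge\tilde m_j^\tau=0$. Since $D\ge2$, $(*)$ gives $\tilde m^\tau=0$. ∎

**Theorem 2.** Suppose every agent of $\mathcal H$ is watched at least twice, the inputs are generic, and $T\ge2p+3$. Then, for arbitrary data, the coalition recovers all states and all $H_j,c_j,\gamma_j$ by solving linear equations.

*Proof:* Each state $x_j^t$ is the intersection of two distinct sight lines. Given a candidate $(P',Q',c')$, the recursion (7) with the known states defines $U'^s$ and $m'^s$ as affine functions of the candidate. Require $U'^s$ to be balanced at $x^s$ for all $s<T$. This is a linear system satisfied by the true data.

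Let $\mathcal K_t$ be the solution space of the homogeneous equations with $s\le t$. These spaces decrease and have dimension at most $p$. So $\mathcal K_\tau=\mathcal K_{\tau+2}$ for some $\tau\in\{0,2,\dots,2p\}$.

The space $\mathcal K_\tau$ has a basis over the field generated by $\theta$ and the inputs up to time $\tau$. Lemma 3 applies to each basis vector $(\tilde P,\tilde Q,\tilde c)$, giving $\tilde P=\tilde Q=0$ and $\tilde m^\tau=0$. The homogeneous recursion then gives $\tilde m^\tau=-2^{-\tau-1}\tilde c$, so $\tilde c=0$. Hence the solution is unique. ∎

### C. Agents with One Curious Neighbor

A single watcher cannot triangulate. Its own motion, however, can replace the second watcher.

Let $\mathcal Y_t$ be the field generated over $\mathbb Q$ by the view up to time $t$. For generic data and inputs, we say that a quantity is *determined at time $t$* if its entries lie in $\mathcal Y_t$. It is then given by a rational formula in the view. By genericity, this formula with its denominator cleared is an identity in the data and inputs. Consequently **every** quadratic run with the same view gives the quantity the same value, whatever its penalties are.

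**Theorem 3.** Suppose no joint of $\Gamma$ is fixed, the data and inputs are generic, and $T\ge3p+3$. Then all $H_j$, all $\gamma_j$ and the states $x^t$ for $3p+1\le t\le T$ are determined at time $T$.

If moreover $|C|=1$ and $G_H$ is a complete graph or a tree, then all $c_j$ and all earlier states are determined as well.

*Proof:* See Appendix A. ∎

The next result holds on every network. It is consistent with Theorem 1, because its hypothesis leaves too few bars for $\Gamma$ to be rigid.

**Theorem 4.** Suppose $D\ge|E_H|+2$ and the data and inputs are generic. For every watched agent $j$, the state $x_j^t$ is determined at time $t$ whenever

$$\frac{p}{D-1-|E_H|}<t\le T.$$

*Proof:* See Appendix B. ∎

### D. Complete Networks and Planar Problems

Adopt the random model of Lemma 2, with Condition B and $T\ge3p+3$. Call the component *exposed* if the view uniquely determines all its states and all $H_j,c_j,\gamma_j$. The following statements hold for almost all data, with probability one.

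**Corollary 1.** Let $G$ be complete. Against one curious agent, the honest agents are exposed if $N\le D(D+1)/2$, and the run is concealing if $N>D(D+1)/2$. Against two or more colluding agents, they are exposed for every $N$.

**Corollary 2.** Let $D=2$, let $G$ be any connected graph, and let $C=\{a\}$. A component of $G-a$ is exposed if it is a tree all of whose vertices are adjacent to $a$. For every other component, the run is concealing.

*Proof:* With one curious agent, Lemma 1 shows in each case that $\Gamma$ is rigid or has no fixed joint; in Corollary 1 we have $n=N-1$. In the rigid cases, apply Theorem 1 and Fubini's theorem. In the other cases, apply Lemma 2 and Theorem 3. The statement about collusion is Theorem 2. ∎

## V. Conclusions

Secret scalar penalties conceal local objectives exactly when the honest framework is rigid. For one curious agent, on complete networks and in the plane, the only alternative is full exposure of generic quadratic objectives. Separate factors for the separate coordinates restore concealment.

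Two questions remain open. When some joints are fixed and others are not, Theorem 1 shows that concealment fails, but we have not characterized which objectives can be recovered. Also, Theorems 3 and 4 establish uniqueness in exact arithmetic, and do not provide an efficient or numerically stable reconstruction.

## Appendix

Throughout, the data and inputs are generic, and $F$ is the field they generate. Linear spaces are taken over $\mathbb C$, with the bilinear dot product. We write $\operatorname{td}(\xi/K)$ for the transcendence degree of $K(\xi)$ over $K$. Both proofs use the following two facts.

*Reversibility.* Equation (7) gives

$$(Q-L_t)x^t=Px^{t+1}+m^t+u^t.\tag{9}$$

For given inputs this is a linear equation in $x^t$, whose matrix reduces to $Q$ when all penalties vanish. Each step is therefore rationally invertible. Thus $(P,Q,x^t,m^{t-1})$ and the inputs generate $F$. They are as numerous as the original generators, so they are algebraically independent.

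*Twins.* A *twin over* a subfield $\mathcal Y\subseteq F$ is an embedding $\iota:F\to\mathbb C$ that fixes $\mathcal Y$ and sends some transcendence basis of $F/\mathcal Y$ to numbers algebraically independent over $F$. We write $\xi'=\iota(\xi)$, and note that $\operatorname{td}(\xi'/F)=\operatorname{td}(\xi/\mathcal Y)$. A twin over $\mathcal Y_t$ is a generic complex run with the same view up to time $t$.

An element $\xi$ fixed by all twins over $\mathcal Y$ lies in $\mathcal Y$. Indeed, if $\xi$ is transcendental over $\mathcal Y$, include it in the transcendence basis. If it is algebraic of degree greater than one, send it to another root of its minimal polynomial and extend the embedding.

### A. Proof of Theorem 3

We first show that fresh sight lines single out the true next state (Lemma 4). We then find three consecutive iterations in which the dimension of the coalition's uncertainty does not drop. During these iterations every twin must have the true states, so Lemma 3 applies. Finally, we run the algorithm backwards to recover the linear terms.

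We use Lemma 3.1 of [11]: *in a generic linearly constrained framework, if deleting a loop at a joint does not lower the rank of the rigidity matrix, then that joint is fixed.* The row space of this matrix is our $\mathcal R$.

**Lemma 4.** Suppose no joint is fixed. Let $K\subset\mathbb C$ be a field containing the entries of $y,P,x,w$. Assume that the entries of $y$ and the free entries of the symmetric blocks of $P$ are algebraically independent over $\mathbb Q$, and that $z=(z_a)$ is algebraically independent over $K$. Suppose that

$$Px'\in w+W(y),$$

and that $x_j'$ lies on the line through $z_a$ and $x_j$ whenever $a$ watches $j$. Then $x'=x$.

*Proof:* Every agent is watched, since unwatched joints are fixed. For $j\notin S$, two distinct lines give $x_j'=x_j$. So assume $S\neq\emptyset$. Write $[j,v]$ for the class of $e_j\otimes v$ modulo $W(y)$.

*Step 1.* Take generic vectors $\alpha_j,\hat\alpha_j$ for $j\in S$. By the cited lemma, the classes $[j,\alpha_j]$ are linearly independent. For any one $i\in S$ they remain independent after adjoining $[i,\hat\alpha_i]$, because joint $i$ is not fixed.

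*Step 2.* For $v\in\mathbb C^D$ and $\sigma\in\mathbb C^S$, let $A(v)\sigma=\sum_{j\in S}\sigma_j[j,P_jv]$. We claim that there are vectors $v_0$ and $v_i$ ($i\in S$) for which the system

$$A(v_0)\sigma^0=A(v_i)\sigma^i,\qquad i\in S,\tag{10}$$

has only the zero solution. This is the nonvanishing of a minor, which is a polynomial in $P$ and the $v_i$ over $\mathbb Q(y)$. Since $P$ is generic over $\mathbb Q(y)$, it suffices to verify the claim for one choice of symmetric blocks.

Choose $P_j=\alpha_j\alpha_j^T+\epsilon I$. Let $v_0$ be generic, and let $v_i$ be the component of $\hat\alpha_i$ orthogonal to $\alpha_i$. Then $P_iv_i=\epsilon v_i$. For $i\neq j$, including $i=0$, the vector $P_jv_i$ tends to a nonzero multiple of $\alpha_j$ as $\epsilon\to0$. After rescaling the unknowns, (10) tends to

$$\sum_{j\in S\setminus\{i\}}(\sigma_j^0-\sigma_j^i)[j,\alpha_j]+\sigma_i^0[i,\alpha_i]-\sigma_i^i[i,v_i]=0,\qquad i\in S.$$

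By Step 1 all these coefficients vanish, so all unknowns vanish. The same holds for small $\epsilon\ne0$, which proves the claim.

We return to the given $P$. By the claim, the maps $A(v_i)$ for $i\in S\cup\{0\}$ are injective, and their ranges have zero intersection.

*Step 3.* Write $x_j'=x_j+\sigma_j(z_{a(j)}-x_j)$ for $j\in S$, and let $r$ be the class of $w-Px$. Then

$$r=\sum_{j\in S}\sigma_j[j,P_j(z_{a(j)}-x_j)].\tag{11}$$

Let $\Omega(z)$ be the exterior product of the classes on the right. The expression $r\wedge\Omega(z)$ is polynomial in $z$ over $K$ and vanishes at the given $z$. It therefore vanishes identically.

Substitute $z_a=\zeta v_i$ for all $a$. The coefficient of $\zeta^{|S|}$ in $\Omega$ is $\bigwedge_j[j,P_jv_i]\neq0$. Hence $r$ lies in the range of every $A(v_i)$, and so $r=0$. The substitution also shows that $\Omega$ is a nonzero polynomial. Thus $\Omega(z)\ne0$, and (11) gives $\sigma=0$. ∎

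**Forward recursion.** Put $w^t=Qx^t-m^{t-1}-2u^t$. The state $x^{t+1}$ satisfies $Px^{t+1}\in w^t+W(x^t)$ and lies on its sight lines. By reversibility and Lemma 4, it is the only solution of these linear conditions. Also $U^t=(w^t-Px^{t+1})/2$. Therefore

$$x^{t+1},\,m^t\ \text{ have entries in }\ \mathcal Y_{t+1}(P,Q,x^t,m^{t-1}).\tag{12}$$

By induction, $x^t$ and $m^{t-1}$ have entries in $\mathcal Y_t(\theta)$.

**Three iterations without a drop.** The integers $h_t=\operatorname{td}(\theta/\mathcal Y_t)$ are nonincreasing and lie in $[0,p]$. Choose $\tau\in\{0,3,\dots,3p\}$ with $h_\tau=h_{\tau+3}$, and take any twin over $\mathcal Y_{\tau+3}$.

Let $F_s$ be generated by $\theta$ and the inputs up to time $s$. Since $\mathcal Y_\tau\subseteq F_\tau\subseteq F$,

$$h_\tau=\operatorname{td}(\theta'/\mathcal Y_\tau)\ge\operatorname{td}(\theta'/F_\tau)\ge\operatorname{td}(\theta'/F)=h_{\tau+3}.$$

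Equality holds throughout. By additivity of transcendence degree, the inputs after time $\tau$ remain algebraically independent over $F_\tau(\theta')$. Put $K_s=F_s(\theta')$.

The vectors $x'^\tau$ and $m'^{\tau-1}$ have entries in $\mathcal Y_\tau(\theta')\subseteq K_\tau$. Suppose that $x'^s$ and $m'^{s-1}$ have entries in $K_s$, where $\tau\le s\le\tau+2$. Apply Lemma 4 over $K_s$ with

$$(y,P,x,w,z)=(x'^s,\,P',\,x^{s+1},\,w'^s,\,z^{s+1}).$$

Its hypotheses hold because the twin is generic and has the same sight lines. We obtain $x'^{s+1}=x^{s+1}$, and then (7) shows that $m'^s$ has entries in $K_s$. By induction, the two runs have the same states at times $\tau+1$, $\tau+2$ and $\tau+3$.

Subtracting their equations (7) gives (8), with $\tilde P=P'-P$, $\tilde Q=Q'-Q$ and $\tilde m^\tau=m'^\tau-m^\tau$. All three have entries in $K_\tau$, and Lemma 3 shows that they vanish.

Thus every twin fixes $P$, $Q$, $x^{\tau+1}$ and $m^\tau$, so these are determined at time $\tau+3$. Together with (12), this proves the first assertion.

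**Backward recursion.** Now let $C=\{a\}$, so that $S=\mathcal H$. Suppose $x^{s+1}$ and $m^s$ are determined at time $T$. It suffices to show that $x^s$ is determined, since (9) and (7) then give $U^s$ and $m^{s-1}$. Descending to $m^{-1}=-c$ finishes the proof.

Put $\xi_j=x_j^s-z_a^s$. By (9), the vector $g=(Q-L_s)\xi$ is determined. A twin over $\mathcal Y_T$ therefore satisfies $(Q-L_s')\xi'=g$, with $\xi_j'=\sigma_j\xi_j$ for some scalars $\sigma_j$. Applying (4) to both runs gives

$$\sum_j(\sigma_j-1)q_j\xi_j=0,\qquad \sum_{jk\in E_H}\rho_{jk}^s(\sigma_j-\sigma_k)\,\xi_j\wedge\xi_k=0.\tag{13}$$

The second equation is $\sum_j\xi_j'\wedge g_j=0$ with $g=(Q-L_s)\xi$ substituted. By reversibility, $\xi$, the $q_j$ and the penalties at time $s$ are algebraically independent. We must show that every $\sigma_j$ equals $1$.

*Complete graphs.* Here $n<\binom{D+1}2$ by Lemma 1(b). System (13) is linear and homogeneous in $\sigma-\mathbf 1$, so it suffices to find one choice of coefficients for which it has full column rank.

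Let $l=\min\{n-1,\binom D2\}$ and $q_j=1$. Put penalty $1$ on the path $1,\dots,l+1$ and $0$ elsewhere. On the path set $\xi_i=(\pi_1^i,\dots,\pi_D^i)$, where $\pi_1,\dots,\pi_D$ are distinct primes. The coordinates of $\xi_i\wedge\xi_{i+1}$ are

$$(\pi_\mu\pi_\nu)^i(\pi_\nu-\pi_\mu),\qquad \mu<\nu.$$

By Vandermonde's determinant these $l$ bivectors are independent, so $\sigma$ is constant on the path. At most $D-2$ agents lie off the path. Choose their $\xi_j$ so that, together with $\xi_1+\dots+\xi_{l+1}$, they are linearly independent. The first equation of (13) then gives $\sigma=\mathbf 1$.

*Trees.* Write $\xi_j=r_ju_{aj}^s$, and consider the polynomial map

$$\Psi(r,\rho)=(Q-L_\rho)(r_ju_{aj}^s)_j$$

over $\mathbb Q(Q,u^s)$. The true run and the twin supply two generic points with the same image $g$. In characteristic zero, the range of $d\Psi$ at a generic point is the tangent space to the closure of the image. The two differentials thus have the same range, and the same annihilator $\mathcal N$.

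For an edge $jk$, the space $\mathcal N_{jk}=\{\eta_j-\eta_k:\eta\in\mathcal N\}$ is orthogonal to both $\xi_j-\xi_k$ and $\xi_j'-\xi_k'$. We claim that $\dim\mathcal N_{jk}\ge D-1$.

At $\rho=0$, the columns of $d\Psi$ are multiples of $e_j\otimes\xi_j$ and $(e_j-e_k)\otimes(\xi_j-\xi_k)$. Removing leaves one at a time shows that they are independent. They are annihilated by $(B\xi_j)_j$ for every skew-symmetric $B$, which proves the claim at $\rho=0$. Since $d\Psi$ has maximal rank there, its annihilator varies continuously nearby, and the claim persists generically.

It follows that $\sigma_j\xi_j-\sigma_k\xi_k$ is parallel to $\xi_j-\xi_k$, so $\sigma_j=\sigma_k$. By connectivity $\sigma$ is constant, and the first equation of (13) gives $\sigma=\mathbf 1$. ∎

### B. Proof of Theorem 4

We show that the earlier view confines $x_j^t$ to a variety of codimension at least two, which the new sight line meets only once. Let $a$ watch $j$, and put $d_t=\operatorname{td}(x_j^t/\mathcal Y_{t-1})$ for $t\ge1$.

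By reversibility, the run from time $1$ onward is again a generic run. Its view is part of the original view, so $d_{t+1}\le d_t$.

Suppose $d_t\ge D-1$. Then $d_s\ge D-1$ for $1\le s\le t$. We claim that the direction of $x_j^s-z_a^s$ has transcendence degree $D-1$ over $\mathcal Y_{s-1}(z^s)$. This is clear if $d_s=D$. If $d_s=D-1$, then $x_j^s$ lies on a hypersurface over $\mathcal Y_{s-1}$ that misses the generic point $z_a^s$. The sight line meets this hypersurface in finitely many points. So $x_j^s$ is algebraic over $\mathcal Y_{s-1}(z^s)$ with the direction adjoined, which proves the claim.

Let $\kappa$ be $D|C|$ plus the number of edges between $C$ and $\mathcal H$. The view at time $s$ contains $z^s$, the direction just considered, and the first coordinate of each observed vector. Each of those coordinates carries its own fresh penalty. Hence $\mathcal Y_s$ has transcendence degree at least $\kappa+D-1$ over $\mathcal Y_{s-1}$. Likewise, $\mathcal Y_0$ has transcendence degree at least $\kappa$ over $\mathbb Q$.

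On the other hand, $\mathcal Y_t$ lies in a field generated by $p+(t+1)\kappa+t|E_H|$ numbers. Therefore

$$t(D-1)\le p+t|E_H|.$$

For the times in the theorem this inequality fails, so $d_t\le D-2$.

Let $Z$ be the smallest variety over $\mathcal Y_{t-1}$ containing $x_j^t$. Its dimension is at most $D-2$. The lines joining $x_j^t$ to the other points of $Z$ lie in a variety of dimension at most $D-1$, defined over $\mathcal Y_{t-1}(x_j^t)$. The generic point $z_a^t$ avoids this variety, so the sight line meets $Z$ only at $x_j^t$.

In every twin over $\mathcal Y_t$, the state of $j$ lies on both $Z$ and the sight line. It therefore equals $x_j^t$, and so $x_j^t$ is determined at time $t$. ∎

## References

[1] C. Zhang, M. Ahmad and Y. Wang, "ADMM based privacy-preserving decentralized optimization," arXiv:1707.04338.

[2] M. Ruan, H. Gao and Y. Wang, "Secure and privacy-preserving consensus," arXiv:1707.04491.

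[3] H. Gao, Y. Wang and A. Nedić, "Dynamics based privacy preservation in decentralized optimization," arXiv:2207.05350.

[4] L. Pan et al., "Vector-valued privacy-preserving average consensus," arXiv:2209.10786.

[5] S. Gade and N. H. Vaidya, "Private learning on networks," arXiv:1612.05236.

[6] N. Gupta and N. Chopra, "Privacy of agents' costs in peer-to-peer distributed optimization," arXiv:1905.00733.

[7] F. Farokhi, I. Shames, M. G. Rabbat and M. Johansson, "On reconstructability of quadratic utility functions from the iterations in gradient methods," arXiv:1509.05500.

[8] A. El Mrini, E. Cyffers and A. Bellet, "Privacy attacks in decentralized learning," *Proc. ICML*, 2024.

[9] I. Streinu and L. Theran, "Slider-pinning rigidity: a Maxwell–Laman-type theorem," *Discrete Comput. Geom.* 44 (2010), 812–837.

[10] J. Cruickshank, H. Guler, B. Jackson and A. Nixon, "Rigidity of linearly constrained frameworks," *Int. Math. Res. Not.*, doi:10.1093/imrn/rny170.

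[11] B. Jackson, A. Nixon and S. Tanigawa, "An improved bound for the rigidity of linearly constrained frameworks," arXiv:2005.11051.

[12] S. C. Nardone and V. J. Aidala, "Observability criteria for bearings-only target motion analysis," *IEEE Trans. Aerosp. Electron. Syst.* 17 (1981).

[13] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.* 12 (2002).

[14] Z. Huang, S. Mitra and N. Vaidya, "Differentially private distributed optimization," arXiv:1401.2596.
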